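# Order barriers for low-rank retractions and Dynamically Orthogonal Runge-Kutta schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retraction of order $p$ takes an $m\times n$ matrix $X$ of rank $r$ and an increment $hL$, and returns the rank-$r$ truncated singular value decomposition of $X+hL$ with error $O(h^{p+1})$. Charous and Lermusiaux constructed stable retractions of every order and built Dynamically Orthogonal Runge-Kutta (DORK) schemes from them. We determine how cheap such methods can be, in exact arithmetic, when the increment is accessed only through matrix-vector products. If $\min(m,n)\ge(p+4)r$, the least number of products that gives order $p$ at $X$ in $R\ge p+1$ passes is exactly

$$2r+(p-1)\max\left\{\mu,\ \left\lceil \frac{r}{\lfloor (R-p+1)/2\rfloor}\right\rceil\right\},$$

where $\mu$ is the largest multiplicity of a nonzero singular value of $X$. Given enough passes, each further order thus costs one product at a generic point and $r$ products at the worst. We also treat increments supplied as a series $\sum_{j\le p}h^jL_j$, as in the so-DORK schemes, counting products with each $L_j$ separately. If $\min(m,n)\ge rp(2\ln p+5)$, the least cost is then $2rp(\ln p+O(\ln 2d))$, where $d$ is the number of distinct nonzero singular values of $X$. The lower bounds hold for all adaptive randomized algorithms. The upper bounds come from deterministic methods that do not increase the Frobenius norm.

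**Key words.** dynamical low-rank approximation, retraction, order barrier, matrix-vector complexity, fixed-rank matrix manifold

**AMS subject classifications.** 65F55, 65L06, 65Y20, 68Q17

## 1. Introduction

The dynamical low-rank approximation [12] evolves a large matrix on the manifold $\mathscr M_r$ of real $m\times n$ matrices of rank $r$. One time step of a projection method starts from $X\in\mathscr M_r$, moves to a point

$$\chi=X+\sum_{j=1}^{J}h^jL_j \tag{1.1}$$

of the ambient space, and returns to the manifold. Here $h$ is the step size. The best point to return to is the truncated singular value decomposition (SVD), denoted by $\mathscr P(\chi)$. A retraction [1, 15] replaces it by a cheaper matrix $Y$ and incurs the projection-retraction error

$$\varepsilon_{pr}=Y-\mathscr P(\chi).$$

Charous and Lermusiaux [4, 5] showed that $\varepsilon_{pr}=O(h^{p+1})$ is possible for every $p$. The optimal perturbative and gradient-descent retractions of [5] treat a single increment, $J=1$. The stable, optimal DORK (so-DORK) schemes of that paper work with the separate coefficients of a series, $J=p$. These methods are stable in the sense that $\|Y\|\le\|\chi\|$ in the Frobenius norm, and they can be evaluated by applying the $L_j$ and $L_j^T$ to vectors. A central concern of [5] is that cost grows with order. For classical Runge-Kutta methods, Butcher's barriers [3] say how much growth is unavoidable. We ask the same question for retractions.

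We use the following model. An *algorithm* knows $X$ and $h$. It may request *products* $L_jy$ or $L_j^Ty$, with $j$ and $y$ chosen as measurable functions of the earlier answers and of a random seed. All other computation is exact and free, and the output $Y$ has rank at most $r$. A *pass* is a batch of products chosen together, either all with the $L_j$ or all with their transposes. Bounds on products and passes apply to every run. The algorithm has *order $p$ at $X$*, for an integer $p\ge1$, if there are $C,h_0>0$ such that

$$\Pr\left[\|\varepsilon_{pr}\|\le Ch^{p+1}\right]\ge\tfrac12\qquad\text{whenever } 0<h\le h_0 \text{ and } \max_j\|L_j\|_2\le1. \tag{1.2}$$

The model does not cover methods that read a factorization of the increment or reuse information from earlier time steps.

| Symbol | Meaning |
|---|---|
| $X=USV^T$ | Thin SVD, with columns $u_i,v_i$ and singular values $s_1\ge\dots\ge s_r>0$ |
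| $\mu$ | Largest multiplicity among $s_1,\dots,s_r$ |
| $d$ | Number of distinct values among $s_1,\dots,s_r$ |
| $q$, $R$ | Numbers of products and of passes |
| $\Pi(\chi)$, $\Pi'(\chi)$ | Orthogonal projectors onto the column and row spaces of $\mathscr P(\chi)$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_2$ | Frobenius (or Euclidean) norm and spectral norm |

*Table 1. Notation.*

Lower bounds on matrix-vector products go back to Nemirovsky and Yudin [14]. For randomized algorithms they are known for principal components [16] and low-rank approximation [2], and Zhang et al. [18] recently found the joint dependence on rank and accuracy. Kacham and Woodruff [9] proved trade-offs between rounds and general linear measurements. These low-rank results assume no initial approximation, and they determine the cost up to constant or logarithmic factors. A retraction starts within $O(h)$ of its target, and competing retractions differ by just such factors. We know of no earlier order barrier for them.

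On the algorithmic side, it is classical that a Krylov space with $b$ starting vectors sees at most $b$ directions of an eigenspace. Meyer, Musco, and Musco [13] showed that one starting vector can do the work of a block when the singular values are separated, and Chen et al. [6] treated all block sizes. Our upper bounds adapt their idea. Our lower bounds use two known devices, rotation invariance [7] and deferred Gaussian decisions [16]. The new step is to attach nilpotent operators to a run of an arbitrary algorithm and to count products through their determinants and ranks.

In section 2, we derive a stable Krylov retraction. In section 3, we construct hard increments and the nilpotent operators. In section 4, we prove that the Krylov retraction uses the fewest possible products for every order $p$, every point $X$, and every number $R\ge p+1$ of passes, provided $\min(m,n)\ge(p+4)r$. The gradient-descent retraction of [5], with first-order inner steps, attains the end of this trade-off with the fewest passes. We also show that the error must deteriorate as $s_r\to0$. In section 5, we prove that a series increment costs $2rp\ln p$ products to leading order, for a fixed number of distinct singular values and $\min(m,n)\ge rp(2\ln p+5)$. We conclude in section 6.

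## 2. Krylov retractions

### 2.1. Derivation

Unless stated otherwise, constants in $O(\cdot)$ may depend on $X,m,n,p$, but not on $h$ or the $L_j$, and $h$ is sufficiently small. Near $X$, the maps $\Pi$ and $\Pi'$ are spectral projectors of $\chi\chi^T$ and $\chi^T\chi$ for an isolated group of eigenvalues. They are therefore analytic [10]. In particular $\Pi$, $\Pi'$, and

$$\mathscr P(\chi)=\Pi(\chi)\chi=\chi\Pi'(\chi)$$

are Lipschitz near $X$. If $\chi=X+O(h)$, then $\chi-\mathscr P(\chi)=O(h)$, and so

$$\|(I-\Pi(\chi))\chi x\|\le O(h)\,\|(I-\Pi'(\chi))x\|. \tag{2.1}$$

The same holds for $\chi^T$ with the projectors exchanged.

Each multiplication thus brings a vector one order closer to the dominant singular subspaces. It suffices to improve a few vectors in this way, because further multiplications generate the rest of the subspace from them.

Fix $b$ with $\mu\le b\le r$. For $a=1,\dots,b$, let $I_a$ be the set of indices $i\le r$ with $i\equiv a\pmod b$, and put $r_a=|I_a|\le\lceil r/b\rceil$. Since $b\ge\mu$, the values $s_i$ with $i\in I_a$ are distinct.

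> **Algorithm 2.1. Krylov retraction $\mathcal K(\chi,Y,\gamma,b)$**
>
> **Input:** products with $\chi$ and $\chi^T$, a starting point $Y\in\mathscr M_r$, an integer $\gamma\ge1$, and $b$.
>
> 1. For $a=1,\dots,b$, set $x_0^a=\Pi'(Y)\sum_{i\in I_a}v_i$.
> 2. For each $a$ and $t=1,\dots,2r_a+\gamma-1$, set $x_t^a=\chi x^a_{t-1}$ if $t$ is odd and $x_t^a=\chi^Tx^a_{t-1}$ if $t$ is even.
> 3. Collect the $r$ vectors $x^a_{\gamma+2t}$, $0\le t<r_a$, as the columns of $B$. Collect their successors $x^a_{\gamma+2t+1}$ as the columns of $B'$.
>
> **Output:** $B(B^TB)^{-1}B'^T$ if $\gamma$ is odd, and $B'(B^TB)^{-1}B^T$ if $\gamma$ is even.

Each chain spans the same spaces as a Golub-Kahan process [8] with the same starting vector.

### 2.2. Analysis

**Lemma 2.1.** *Let $\chi=X+O(h)$ and $Y=\mathscr P(\chi)+O(h^e)$ with $e\ge1$. The output $Y^+$ of Algorithm 2.1 satisfies*

$$Y^+=\mathscr P(\chi)+O(h^{e+\gamma}),\qquad \|Y^+\|\le\|\chi\|.$$

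*It is computed with $2r+(\gamma-1)b$ products with $\chi$ or $\chi^T$, in $2\lceil r/b\rceil+\gamma-1$ passes.*

*Proof.* The chains use $\sum_a(2r_a+\gamma-1)$ products, and all products with the same $t$ form one pass. We treat odd $\gamma$; for even $\gamma$, exchange left and right. Then $B'=\chi^TB$, so $Y^+=P_B\chi$, where $P_B$ is the orthogonal projector onto the range of $B$. This gives stability.

We have $B=B_0+O(h)$, where $B_0$ has the columns $\sum_{i\in I_a}s_i^{\gamma+2t}u_i$. For each $a$, their coefficients form a scaled Vandermonde matrix with distinct nodes $s_i^2$. Hence the smallest singular value of $B$ is bounded away from zero.

Lipschitz continuity gives $(I-\Pi'(\chi))x_0^a=O(h^e)$. By (2.1), $B=\Pi(\chi)B+O(h^{e+\gamma})$. The matrix $\Pi(\chi)B$ therefore has rank $r$ and a bounded pseudoinverse, and its range is that of $\Pi(\chi)$. It follows that $P_B=\Pi(\chi)+O(h^{e+\gamma})$. Multiplying by $\chi$ finishes the proof. ∎

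Taking $Y=X$, $e=1$, and $\gamma=p$ gives a retraction of order $p$. The mode continuity sought in [5] costs no further products, since the polar factor of $\Pi(Y^+)U$ is an orthonormal basis of the new column space equal to $U+O(h)$. When $b<r$, the error constant depends on the conditioning of $B_0$ and can be large if singular values in one chain are close.

## 3. Hard increments and backward shifts

### 3.1. Derivation

We now construct random increments for which the truncated SVD is explicit and has the same multiplicities as $X$.

Choose $F_j\in\mathbb R^{m\times r}$ and $F_j'\in\mathbb R^{n\times r}$ uniformly at random, subject to $[U\ F_1\cdots F_J]$ and $[V\ F_1'\cdots F_J']$ having orthonormal columns. The two families are independent. Define

$$T_j=F_jV^T+UF_j'^T,\qquad \eta^2=\sum_jh^{2j},\qquad F=\frac1\eta\sum_jh^jF_j,\qquad F'=\frac1\eta\sum_jh^jF_j'.$$

Then $\|T_j\|_2=1$ and

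$$X+\sum_jh^jT_j=[U\ F]\begin{bmatrix}S&\eta I\\ \eta I&0\end{bmatrix}[V\ F']^T.$$

Let $f_i,f_i'$ be the columns of $F,F'$. This matrix has the singular triplets

$$\sigma_i=\frac{s_i+\sqrt{s_i^2+4\eta^2}}2,\qquad \hat u_i=\frac{\sigma_iu_i+\eta f_i}{\sqrt{\sigma_i^2+\eta^2}},\qquad \hat v_i=\frac{\sigma_iv_i+\eta f_i'}{\sqrt{\sigma_i^2+\eta^2}}. \tag{3.1}$$

Collect them in $\Sigma,\hat U,\hat V$. With independent standard Gaussian matrices $G_j$, set

$$L_j=T_j+(I-\hat U\hat U^T)\,G_j\,(I-\hat V\hat V^T). \tag{3.2}$$

The triplets (3.1) are still singular triplets of $\chi$. Moreover, $\sigma_i=\sigma_k$ exactly when $s_i=s_k$.

We regard $\mathbb R^m$ and $\mathbb R^n$ as the two summands of $\mathbb R^{m+n}$ and call their elements *left* and *right* vectors. Let $E_j$ act as $L_j$ on right vectors and as $L_j^T$ on left vectors. A *query* to $L_j$ is a left or right vector $y$, and its answer is $E_jy$.

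Let $Q_j^t$ be the span of the queries to $L_j$ in the first $t$ passes, with $Q_j^t=\{0\}$ for $t\le0$. Put $Q^t=\sum_jQ_j^t$, and let $Q_j$ be the span of all queries to $L_j$. Let $W$ be the span of all $\hat u_i$ and $\hat v_i$. Each of these spaces is the direct sum of its left and right parts.

### 3.2. Analysis

The next lemma provides bounded operators $N_j$ that undo a multiplication by $E_j$. They send each query to earlier queries, so we call them *backward shifts*.

**Lemma 3.1.** *Let $\min(m,n)\ge q+(J+2)r$. There are $\beta,\kappa\ge1$, depending only on $m$ and $n$, with the following property. Let $X\in\mathscr M_r$ and $0<h\le\min(1,s_r)/(4\beta)$, and run any algorithm with at most $q$ products on (3.2). With probability at least $3/4$, we have $\max_j\|L_j\|_2\le\beta$, and there are linear maps $N_1,\dots,N_J$ on $\mathbb R^{m+n}$ that exchange left and right vectors, have $\|N_j\|_2\le\kappa$, and satisfy*

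$$N_j\hat u_i=\frac{h^j}{\sigma_i}\hat v_i,\qquad N_j\hat v_i=\frac{h^j}{\sigma_i}\hat u_i, \tag{3.3}$$

$$N_jQ^t\subseteq Q_j^{t-1}, \tag{3.4}$$

$$\max\{\operatorname{dist}(\hat u_i,Q_j),\ \operatorname{dist}(\hat v_i,Q_j)\}\le\kappa h^{-j}\|\varepsilon_{pr}\| \tag{3.5}$$

*for all $i,j,t$.*

*Proof.* Condition on the seed, so that the algorithm is deterministic. Since $J\le m$, we can choose $\beta=\beta(m,n)$ such that $\max_j\|G_j\|_2\le\beta-1$ with probability at least $7/8$. On this event $\|L_j\|_2\le\beta$. The $(r+1)$st singular value of $\chi$ is then at most $2\beta h<s_r\le\sigma_r$, so $\mathscr P(\chi)=\hat U\Sigma\hat V^T$.

*Step 1: a list of vectors.* We follow the run and maintain a space $K$, which is determined by the answers so far. We also maintain a list of left and right vectors that spans

$$K^+=K+\operatorname{span}\{\text{columns of all }F_j\text{ and }F_j'\}.$$

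Initially $K$ is spanned by the $u_i$ and $v_i$. The list consists of these vectors, followed by all $E_j\hat v_i$ and $E_j\hat u_i$. The vector $E_j\hat v_i=T_j\hat v_i$ is a multiple of $u_i$ plus $\sigma_i/\sqrt{\sigma_i^2+\eta^2}$ times the $i$th column of $F_j$, and similarly for $E_j\hat u_i$. Since $\eta\le2h\le\sigma_i$, each initial vector has distance at least $1/\sqrt2$ from the span of its predecessors. The initial list spans $K^+$, which contains $W$.

To *admit* a left or right vector $y\notin K$, we normalize its component orthogonal to $K$, append the result $g$ to the list, and add $g$ to $K$. Admitting a vector of $K$ does nothing.

In each pass, we first admit all its queries and then reveal the answers one at a time. Consider a query $y$ to $L_j$. If $y$ is outside the span of $W$ and the previously answered queries to $L_j$, let $\bar y$ be its normalized component orthogonal to that span, and append $E_j\bar y$ to the list. In either case, add $E_jy$ to $K$. After the last pass, admit bases of the column and row spaces of the output $Y$.

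The list spans $K^+$ throughout. Each query contributes at most one vector on each side, so each side receives at most $q+(J+2)r$ vectors in all. Consequently, just before a vector is appended, the part of $K^+$ on its side is a proper subspace of that side.

*Step 2: admitted vectors are far from $K^+$.* Pairs $(O,O')$ of orthogonal matrices with $OU=U$ and $O'V=V$ act on the random data $\omega$ by

$$(F_j,F_j',G_j)\mapsto(OF_j,\ O'F_j',\ OG_jO'^T).$$

This action preserves the law of $\omega$ and sends $L_j$ to $OL_jO'^T$. Let $\mathcal G_K$ be the subgroup that fixes $K$ pointwise. We claim that the conditional law of $\omega$, given the answers so far, is invariant under $\mathcal G_K$.

This holds initially, and admitting a vector only shrinks the group. Now reveal an answer $\rho=E_jy$. Since $y\in K$, we have $\rho(\theta\omega)=\theta\rho(\omega)$ for $\theta\in\mathcal G_K$. Hence, if $\nu_\rho$ is a version of the new conditional law, so is $\theta^{-1}\nu_{\theta\rho}$, and so is its Haar average over $\theta$. That average is invariant under every element of $\mathcal G_K$ that fixes $\rho$. The claim follows by induction.

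Let $g$ be appended by an admission. By the claim, $\operatorname{dist}(g,K^+)$ has the same conditional law as $\operatorname{dist}(\theta g,K^+)$, with $\theta$ an independent Haar element of $\mathcal G_K$. The vector $\theta g$ is uniform on the unit sphere of its side of $K^\perp$. By Step 1, that sphere contains a vector $z\perp K^+$, and $\operatorname{dist}(\theta g,K^+)\ge|z^T\theta g|$. Thus the probability that the distance is below $c$ tends to zero with $c$, at a rate depending only on $m,n$.

*Step 3: new products are far from $K^+$.* Suppose $E_j\bar y$ is about to be appended, with $\bar y$ a right vector; the other case is symmetric. Condition on all $F_k,F_k'$ and on the answers so far. This fixes $W$, the $T_k$, $K^+$, and $\bar y$.

Let $Z$ be the span of $W$ and the answered queries to $L_j$. The answers are adaptively chosen linear measurements of the Gaussian matrices, and those of $G_j$ involve only products of $G_j$ or $G_j^T$ with vectors of $Z$. Conditioning a standard Gaussian vector on a linear measurement leaves its orthogonal component standard Gaussian. By induction over the answers, the block of $G_j$ between the right and left parts of $Z^\perp$ is still standard Gaussian.

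Now $\bar y\perp Z$, and $K^+$ contains both $Z$ and the range of $T_j$. The component of $L_j\bar y$ orthogonal to $K^+$ therefore equals that of $G_j\bar y$. It is a standard Gaussian vector in a space of dimension at least one, so its norm is below $c$ with probability at most $c$.

*Step 4: the shifts.* There are at most $2q+2r\le m+n$ occasions to append a vector. By Steps 2 and 3, there is $c=c(m,n)\in(0,1/2)$ such that, with probability at least $7/8$, every listed vector has distance at least $c$ from the span of its predecessors. We work on the intersection of this event with the first one.

The listed vectors have norm at most $\beta$, and their Gram determinant is at least $c^{2(m+n)}$. The smallest singular value of the matrix they form is thus bounded below in terms of $m,n$.

Define $N_j$ on the list as follows. A vector listed as $E_j\bar y$ is sent to $\bar y$, including the initial cases $\bar y=\hat u_i,\hat v_i$. All other listed vectors, and the orthogonal complement of $K^+$, are sent to zero. Then $\|N_j\|_2\le\kappa(m,n)$, the map $N_j$ exchanges sides, and

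$$N_jE_ky=\delta_{jk}\,y\qquad\text{for all }y\in Q_k+W. \tag{3.6}$$

Apply $N_j$ to $\sigma_i\hat u_i=X\hat v_i+\sum_kh^kE_k\hat v_i$. It annihilates $X\hat v_i$, which is a combination of $u_1,\dots,u_r$. This gives the first identity in (3.3), and the second is symmetric.

Every query of pass $t$ is a combination of the $u_i$, the $v_i$, admitted vectors $g$, and answers from earlier passes. So (3.6) gives (3.4). For the same reason, $N_j$ maps the column and row spaces of $Y$ into $Q_j$. In particular, $Q_j$ contains

$$N_jY\hat v_i=h^j\hat v_i+N_j\varepsilon_{pr}\hat v_i.$$

This and the corresponding identity for $Y^T\hat u_i$ prove (3.5). ∎

Suppose that an algorithm has order $p$ at $X$. We apply Lemma 3.1 to the procedure that calls it with step $\beta h$ and coefficients $\beta^{-j}L_j$, which describe the same $\chi$. By (1.2), the event of the lemma and the bound $\|\varepsilon_{pr}\|=O(h^{p+1})$ hold together with probability at least $1/4$. Hence, for every small $h$, there is a run on which (3.3) and (3.4) hold and

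$$\operatorname{dist}(w,Q_j)=O(h^{p+1-j})\qquad\text{for all unit vectors }w\in W\text{ and all }j. \tag{3.7}$$

On this run $N_j$ is nilpotent on $Q_j$, although $Q_j$ nearly contains eigenvectors of $N_j$ with nonzero eigenvalues. The next lemma converts this into a bound on the dimension.

**Lemma 3.2.** *Let $M$ be a linear map with $\|M\|_2\le\tau$, and let $Q$ be an invariant subspace of dimension $D$ on which $M$ is nilpotent. Let $w_1,\dots,w_k$ be orthonormal eigenvectors of $M$ with real eigenvalues $\lambda_1,\dots,\lambda_k$. If $\operatorname{dist}(w_i,Q)\le\epsilon\le1/(2\sqrt k)$ for all $i$, then $D\ge k$ and*

$$|\lambda_1|^D\le2^k(2\tau)^{D-k}\prod_{i=1}^k\big(|\lambda_i-\lambda_1|+2\tau\epsilon\big). \tag{3.8}$$

*Proof.* Let $y_i$ be the orthogonal projection of $w_i$ onto $Q$. The matrix $[y_1\cdots y_k]$ has smallest singular value at least $1/2$, so $D\ge k$. Complete the $y_i$ to a basis of $Q$ by orthonormal vectors orthogonal to them. This basis spans a volume of at least $2^{-k}$.

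The map $M-\lambda_1I$ sends $y_i$ to a vector of norm at most $|\lambda_i-\lambda_1|+2\tau\epsilon$. It sends each other basis vector to a vector of norm at most $2\tau$. By nilpotency, its determinant on $Q$ is $(-\lambda_1)^D$. Hadamard's inequality gives (3.8). ∎

We will use the $2r$ orthonormal vectors $w_i^\pm=(\hat u_i\pm\hat v_i)/\sqrt2$. By (3.3),

$$N_jw_i^\pm=\pm\frac{h^j}{\sigma_i}\,w_i^\pm. \tag{3.9}$$

## 4. The order barrier for retractions

### 4.1. Analysis

In this section $J=1$, and we write $L,N,Q$ for $L_1,N_1,Q_1$. For $R\ge p+1$, define

$$b_*=\max\left\{\mu,\ \left\lceil \frac{r}{\lfloor (R-p+1)/2\rfloor}\right\rceil\right\},\qquad q_*=2r+(p-1)b_*.$$

**Theorem 4.1.** *Let $X\in\mathscr M_r$ and $p\ge1$.*

1. *If an algorithm of order $p$ at $X$ uses at most $R$ passes and at most $q\le\min(m,n)-3r$ products, then $R\ge p+1$ and $q\ge q_*$.*
2. *If $R\ge p+1$, the stable retraction $\mathcal K(\chi,X,p,b_*)$ has order $p$ at $X$ and uses $q_*$ products in at most $R$ passes.*

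*In particular, $q_*$ is the exact minimum when $R\ge p+1$ and $\min(m,n)\ge(p+4)r$.*

*Proof.* Put $t=\lfloor(R-p+1)/2\rfloor$. Part 2 is Lemma 2.1, because $\lceil r/b_*\rceil\le t$. The final assertion follows from the two parts and $q_*\le(p+1)r$. To prove part 1, take for each small $h$ a run satisfying (3.3), (3.4), and (3.7).

*Multiplicities.* Apply Lemma 3.2 to $N$, $Q$, and the vectors $w_i^\pm$, with $\epsilon=O(h^p)$. Choose $\lambda_1=h/\sigma_i$, where $s_i$ has multiplicity $\mu$. Then $\mu$ factors of the product in (3.8) are $O(h^p)$, and the other $2r-\mu$ are $O(h)$. Since $\dim Q\le q$ and $\lambda_1\le1$,

$$(h/\sigma_i)^q=O\big(h^{p\mu+2r-\mu}\big).$$

As $h\to0$ we have $\sigma_i\to s_i$, so $q\ge2r+(p-1)\mu$.

*Passes.* Let $H=N^{p-1}Q$. This space is invariant under $N$ and is the sum of its left and right parts. By (3.4), $H\subseteq Q^{R-p+1}$.

Project the $\hat u_i$ and $\hat v_i$ onto $Q$ and apply $(\sigma_i/h)^{p-1}N^{p-1}$. By (3.3) and (3.7), we obtain $r$ left vectors and $r$ right vectors of $H$ within $O(h)$ of the $\hat u_i$ and $\hat v_i$. Both parts of $H$ therefore have dimension at least $r$. Since $Q^1$ lies on one side only, $R-p+1\ge2$.

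Let $b=\dim(H\cap\ker N)$. For $0\le k\le p-2$, we have $H\subseteq N^kQ$, and so

$$\dim N^kQ-\dim N^{k+1}Q=\dim(N^kQ\cap\ker N)\ge b.$$

Summing over $k$ gives

$$q\ge\dim H+(p-1)b\ge2r+(p-1)b. \tag{4.1}$$

Let $H'$ be the part of $H$ on the side opposite to the queries of the first pass, and let $H''$ be the other part. The space $N^{2t}H'$ lies in $Q^1$ and on the same side as $H'$, so it is zero. Furthermore,

$$\dim(H'\cap\ker N^2)\le\dim(H'\cap\ker N)+\dim(H''\cap\ker N)=b.$$

Each application of $N^2$ to a subspace of $H'$ thus lowers its dimension by at most $b$. Hence $r\le\dim H'\le tb$. Substituting $b\ge\lceil r/t\rceil$ into (4.1) finishes the proof. ∎

The same construction applies to small singular values. The high-order convergence in [5] requires steps that are small relative to $s_r$. The next bound shows that no algorithm in our model avoids this restriction.

**Corollary 4.2.** *Consider any algorithm with at most $R\ge1$ passes and at most $\min(m,n)-3r$ products. There is $c=c(m,n,R)>0$ such that, for every $X\in\mathscr M_r$ and $0<h\le\min(1,s_r)/4$, some $L$ with $\|L\|_2\le1$ gives*

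$$\|\varepsilon_{pr}\|\ge c\,h\,(h/s_r)^{R-1}$$

*with probability at least $3/4$.*

*Proof.* Work on the event of Lemma 3.1. Choose $w\in\{\hat u_r,\hat v_r\}$ so that $N^{R-1}w$ lies on the side opposite to the queries of the first pass. Let $y$ be the projection of $w$ onto $Q$. Then $N^{R-1}y$ lies on that side and in $Q^1$, so it vanishes. By (3.3) and (3.5),

$$(h/\sigma_r)^{R-1}=\|N^{R-1}(w-y)\|\le\kappa^Rh^{-1}\|\varepsilon_{pr}\|.$$

We have $\sigma_r\le2s_r$. Averaging gives a fixed $L$ with $\|L\|_2\le\beta$ for which this bound holds with probability at least $3/4$. Rescaling $(h,L)$ to $(\beta h,L/\beta)$ as before gives the statement. ∎

At $h=s_r/4\le1/4$, the error is at least a constant times $h$. Thus no bound $\varepsilon_{pr}=o(h)$ holds uniformly in $s_r$. This is consistent with robust estimates such as those of [11], which contain an additional term for the normal component of the dynamics.

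### 4.2. Illustration

We first locate the gradient-descent retraction of [5] on the trade-off. Its first-order inner step maps a point $U_kZ_k^T$ to $U_{k+1}Z_{k+1}^T$, where

$$U_{k+1}=\operatorname{orth}\!\big(U_k+(I-U_kU_k^T)\chi Z_k(Z_k^TZ_k)^{-1}\big),\qquad Z_{k+1}=\chi^TU_{k+1},$$

starting from $U_0=U$ and $Z_0=VS$.

The range of $U_1$ is that of $U+h(I-UU^T)LVS^{-1}$, which is within $O(h^2)$ of the range of $\chi V$. For $k\ge1$, we have $U_k^T\chi Z_k=Z_k^TZ_k$, so $U_{k+1}$ has the range of $\chi\chi^TU_k$. By (2.1), $k$ steps give the error $O(h^{2k})$.

The method therefore has order $p=2k-1$ and uses $(p+1)r$ products in $p+1$ passes. By Theorem 4.1, when $\min(m,n)\ge(p+4)r$, no method of this order with at most $p+2$ passes saves even one product, at any $X$. If all $s_i$ are equal, no number of passes saves one.

At a generic point, more passes do help. Table 2 shows the case $r=10$, $p=4$. For comparison, the fourth-order perturbative formulas of [5] use eight block products, or $80$ products, when repeated terms are stored.

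| Passes $R$ | 5–6 | 7–8 | 9–10 | 11–12 | 13–22 | $\ge23$ |
|---|---|---|---|---|---|---|
| Least number of products | 50 | 35 | 32 | 29 | 26 | 23 |

*Table 2. Exact cost of order four at rank ten, for distinct singular values and $\min(m,n)\ge80$.*

## 5. The order barrier for DORK schemes

### 5.1. Derivation

We now take $J=p$ in (1.1), as the so-DORK schemes do, and count products with all coefficients. A product with $\chi$ then costs $p$ products, so the cost of Algorithm 2.1 grows quadratically in $p$.

Much of this work can be avoided. The coefficient $L_j$ is damped by $h^j$, so a product with it remains useful while the approximation gains $j$ orders. We therefore replace $L_j$ by its projection onto the tangent space at a recent iterate $Y$,

$$\mathscr T_Y(L_j)=L_j-(I-\Pi(Y))\,L_j\,(I-\Pi'(Y)).$$

This matrix is known completely after $2r$ products, and we refresh it only when necessary. The schedule is similar in spirit to relaxed multiplication of power series [17].

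Put $\ell=\lceil r/\mu\rceil$ and $k_*=\lfloor p/\ell\rfloor$. Each sweep of the following scheme gains $\ell$ orders.

> **Algorithm 5.1. DORK step with delayed products**
>
> 1. Set $Y_0=X$, and set $\tilde L_j=0$ for $\ell\le j\le p$.
> 2. For $k=0,\dots,k_*$:
>    - If $k\ge1$, set $\tilde L_j=\mathscr T_{Y_k}(L_j)$ for every $j$ with $\ell\le j\le p$ such that $\lfloor j/\ell\rfloor$ divides $k$.
>    - Let $\tilde\chi=X+\sum_{j<\ell}h^jL_j+\sum_{j\ge\ell}h^j\tilde L_j$, with both sums restricted to $1\le j\le p$.
>    - Set $Y_{k+1}=\mathcal K(\tilde\chi,Y_k,\ell,\mu)$.
>
> **Output:** $\Pi(Y_{k_*+1})\,\chi$.

The output step is the optimal coefficient update of [5].

### 5.2. Analysis

Write $\ln^+x=\max(0,\ln x)$.

**Lemma 5.1.** *Algorithm 5.1 is stable, has order $p$ at $X$, and uses at most $2rp(\ln^+(p/\ell)+5)$ products.*

*Proof.* The output is an orthogonal projection of $\chi$, which gives stability.

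Write $\Pi=\Pi(\chi)$ and $\Pi'=\Pi'(\chi)$. If $\Delta=O(h)$, adding $(I-\Pi)\Delta(I-\Pi')$ to $\chi$ does not change its truncated SVD. Lipschitz continuity therefore gives

$$\|\mathscr P(\chi+\Delta)-\mathscr P(\chi)\|=O\big(\|\Pi\Delta\|+\|\Delta\Pi'\|\big). \tag{5.1}$$

We show by induction that

$$Y_k=\mathscr P(\chi)+O\big(h^{\max(1,k\ell)}\big).$$

This holds for $k=0$. In sweep $k$, apply (5.1) to $\Delta=\tilde\chi-\chi=\sum_{j\ge\ell}h^j(\tilde L_j-L_j)$. Fix $j\ge\ell$ and let $i=\lfloor j/\ell\rfloor$.

If $i>k$, the $j$th term of $\Delta$ is $O(h^j)=O(h^{(k+1)\ell})$. Otherwise $\tilde L_j$ was last refreshed in a sweep $k_0\ge k-i+1\ge1$, and

$$L_j-\tilde L_j=(I-\Pi(Y_{k_0}))\,L_j\,(I-\Pi'(Y_{k_0})).$$

By the induction hypothesis, multiplying this matrix by $\Pi$ on the left or by $\Pi'$ on the right gives $O(h^{k_0\ell})$. Its contribution to (5.1) is $O(h^{j+k_0\ell})$, which is again $O(h^{(k+1)\ell})$.

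Hence $\mathscr P(\tilde\chi)=\mathscr P(\chi)+O(h^{(k+1)\ell})$. Lemma 2.1, applied to $\tilde\chi$ with $e=\max(1,k\ell)$, completes the induction. Since $(k_*+1)\ell\ge p+1$, the output is $\Pi\chi+O(h^{p+1})$.

It remains to count products. At most $\ell$ indices $j$ share a value of $\lfloor j/\ell\rfloor$, so the refreshes cost at most

$$2r\ell\sum_{i=1}^{k_*}\frac{k_*}{i}\le2rp\big(1+\ln^+(p/\ell)\big).$$

Each sweep makes $2r+(\ell-1)\mu\le3r$ products with $\tilde\chi$. Each of these needs $\min(\ell-1,p)$ products with coefficients. Since $(k_*+1)\min(\ell-1,p)\le2p$, they cost at most $6rp$ in total. The output step costs $rp$. The sum of the three counts is within the stated bound. ∎

The logarithm in Lemma 5.1 and its coefficient $2rp$ are both necessary. To prove this, we combine two backward shifts into an operator that has a single eigenvalue on all of $W$.

**Theorem 5.2.** *Let $X\in\mathscr M_r$, $J=p$, and $\min(m,n)\ge rp(2\ln p+5)$. Let $q_p(X)$ be the least total number of products with $L_1,\dots,L_p$ and their transposes used by an algorithm of order $p$ at $X$, with any number of passes. Then*

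$$2rp\,\max\left\{1,\ \ln\frac pd-2\right\}\ \le\ q_p(X)\ \le\ 2rp\left(\ln^+\frac{p}{\lceil r/\mu\rceil}+5\right).$$

*Proof.* The upper bound is Lemma 5.1. Suppose that an algorithm of order $p$ has a budget $q$ below the lower bound. Then $q<2rp(1+\ln p)$, so $q+(p+2)r\le\min(m,n)$. For each small $h$, take a run satisfying (3.3), (3.4), and (3.7). Put $D_j=\dim Q_j$, so that $\sum_jD_j\le q$.

Let $\zeta_1,\dots,\zeta_d$ be the distinct values of $h/\sigma_i$. Define a polynomial $\varphi$ by

$$x\varphi(x)=\prod_{k=1}^d\zeta_k^2-\prod_{k=1}^d(\zeta_k^2-x^2),$$

and set $M_j=N_j\varphi(N_1)$. The coefficients of $\varphi$ are bounded, so $\|M_j\|_2=O(1)$. By (3.4), $M_j$ maps $Q^t$ into $Q_j^{t-1}$. It therefore leaves $Q_j$ invariant and is nilpotent there.

By (3.9), with $x=\pm h/\sigma_i$,

$$M_jw_i^\pm=h^{j-1}x\varphi(x)\,w_i^\pm=\Big(h^{j-1}\prod_k\zeta_k^2\Big)w_i^\pm.$$

All $2r$ vectors $w_i^\pm$ thus have the same eigenvalue, and it is at least a constant times $h^{j+2d-1}$. Lemma 3.2 with $\epsilon=O(h^{p+1-j})$ gives $D_j\ge2r$ and

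$$h^{(j+2d-1)D_j}=O\big(h^{2r(p+1-j)}\big).$$

The implied constant is uniform over $D_j\le q$, and both exponents are integers. For sufficiently small $h$, we conclude that

$$D_j\ge2r\max\left\{1,\ \frac{p+1-j}{j+2d-1}\right\}\qquad(j=1,\dots,p). \tag{5.2}$$

These inequalities hold on the same run, so we may add them. This gives $q\ge2rp$, and also

$$\frac q{2r}\ge(p+2d)\sum_{j=1}^p\frac1{j+2d-1}-p\ \ge\ (p+2d)\ln\frac{p+2d}{2d}-p\ \ge\ p\Big(\ln\frac pd-2\Big).$$

This contradicts the choice of $q$. ∎

Under the dimension assumption of the theorem, $q_p(X)=2rp(\ln p+O(\ln2d))$ for every $X$, with an absolute implied constant. If all multiplicities are equal, then $\lceil r/\mu\rceil=d$ and

$$\left|\frac{q_p(X)}{2rp}-\ln^+\frac pd\right|\le5.$$

This covers both generic points, where $d=r$, and points with $s_1=\dots=s_r$, where $d=1$. The logarithm comes from paying for each coefficient separately. If a product with the whole sum $\sum_jh^jL_j$ is counted as one product, Lemma 2.1 gives a cost that is linear in $p$.

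## 6. Conclusion

In the matrix-vector model, and in the dimensions stated above, we have found the exact cost of a retraction of any order and the leading-order cost of a DORK step with a series increment. With first-order inner steps, the gradient-descent retraction of Charous and Lermusiaux cannot be improved at its number of passes, or in the worst case over the manifold. At a generic point, more passes reduce the cost from $(p+1)r$ to $2r+p-1$ products and no further. A series increment makes the cost superlinear in the order.

Our analysis is in exact arithmetic and concerns $h\to0$ at a fixed point $X$, apart from Corollary 4.2. We have not studied the new methods in floating-point arithmetic, where the chains would need to be orthogonalized. The term linear in $p$ in Theorem 5.2 also remains open, as does its trade-off with the number of passes.
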